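# The Largest Gain from Transmitter Cooperation in the Doubly-Dirty Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum capacity of the two-user Gaussian multiple access channel with conferencing transmitters, each of which knows one additive interference non-causally. The interferences are independent and i.i.d., with arbitrary distributions of finite variance. If the weaker user's interference has a unimodal density, we find the sum capacity to within 10 bits, and cooperation gains at most the weak-to-strong link capacity $C_{21}$ plus a constant. For other distributions, links of fixed capacity can change the pre-log, and we determine exactly how far. Let $d_0$ and $d$ be the fractions of the signal levels above the weaker user that are usable without and with cooperation. As the number of these levels grows, with the distributions allowed to depend on the powers, the possible limits are exactly the pairs with $d_0\le d$ and $D(d\|d_0)\le C_{21}$, where $D$ is the binary relative entropy. We also give distributions for which nearly the whole pre-log depends on the strong-to-weak link, which is worth only a constant under Gaussian interference.

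## I. Introduction

A transmitter that knows an additive interference in advance can precode against it. In Gaussian noise this costs no rate [1], whatever the distribution of the interference [2]. When two transmitters each know only one part of a strong interference, the weaker transmitter limits the sum rate [3]. Links between the transmitters can recover some of this loss.

We consider the doubly-dirty multiple access channel (MAC)
$$y=x_1+x_2+s_1+s_2+z,\qquad z\sim\mathcal N(0,1).$$
The sequences $s_1^N,s_2^N,z^N$ are i.i.d. and independent of each other and of the messages. Each $s_i$ has an arbitrary, publicly known distribution of finite variance. Transmitter $i$ (Tx$i$) knows $s_i^N$ and has average power $P_i$, where $P_1\ge\max\{1,P_2\}$.

Before transmitting, Tx1 and Tx2 confer for $r\ge1$ rounds. They speak alternately, Tx2 last. Each conference symbol is a function of what its speaker knows and lies in a fixed finite set. The sizes of the sets used from Tx$i$ to Tx$j$ multiply to at most $2^{NC_{ij}}$. We write $C_\Sigma(C_{12},C_{21})$ for the sum capacity.

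For Gaussian interferences, Wang [4] found the capacity region to within a constant gap; the case of $K$ users without cooperation is in [5]. Up to a constant, a bit on the weak-to-strong link buys at most one bit of rate, and the strong-to-weak link buys nothing. Actual interference is often a modulated signal, however, and the converse in [4] uses the Gaussian assumption. We therefore ask: *over all interference distributions, how much can the links be worth?*

Gains bounded by the link rate are also known for conferencing without state [6] and for a helper that describes modulo-additive noise to the encoder [7]. Larger gains occur with a cooperation facilitator [8], [9]. Conferencing about states that the receiver knows is treated in [10]. Cohen and Zamir [11] showed that known interference can cause a large loss when the noise is not Gaussian. Our examples rest on a loss of this kind, with $s_2$ acting as Tx1's noise. We know of no earlier sharp bound on how much of it a finite link can recover.

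### Main Contribution

About $n=\frac12\log P_1-\frac12\log^+P_2$ bit levels are reached by Tx1 alone. Section II reduces the use of these levels to an entropy minimization, to within 6 bits for all distributions. It then solves that problem, to within a constant, for unimodal $s_2$ and arbitrary $s_1$.

Section III contains the main result. For fixed link capacities and $n\to\infty$, cooperation can raise the usable fraction of the $n$ levels from $d_0$ to $d$ if and only if
$$D(d\|d_0)\le C_{21}.$$
Under Gaussian interference $d=d_0$. In general, $b$ bits can multiply the fraction by $2^b$, from $2^{-b}$ to $1$. If only a bounded number of levels are usable without cooperation, the largest gain is $(1+o(1))C_{21}n/\log n$.

The outer bound turns any cooperative block scheme into a symbol-by-symbol scheme without cooperation. It uses the Gelfand–Pinsker expansion [14] and the Poisson matching technique of Li and Anantharam [15]. For tightness, we construct interferences whose pre-log equals the value of a prescribed two-party guessing game.

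### Notations

Logarithms are to base 2. Boldface denotes a block of length $N$, $X_t^N=(X_t,\dots,X_N)$, and $[m]=\{1,\dots,m\}$. Put
$$D(d\|p)=d\log\frac dp+(1-d)\log\frac{1-d}{1-p},\qquad \Psi_C(p)=\max\{d\in[0,1]:D(d\|p)\le C\},$$
with $\Psi_C(p)=1$ for $p>1$. The function $\Psi_C$ is nondecreasing. For integer-valued $X$ and real $a$, we use the standard bound
$$H(X)\le\tfrac12\log\big(2\pi e\,(\mathrm E(X-a)^2+\tfrac1{12})\big).\tag{1}$$

## II. Arbitrary Interference Distributions

Set
$$\delta=\max\{1,\sqrt{P_2}\},\qquad L=\lfloor\sqrt{P_1}/\delta\rfloor,\qquad n=\log L.$$
Define integers $V,U,F$ by
$$V=\lfloor s_1/(\delta L)\rfloor,\qquad \lfloor s_2/\delta\rfloor=LU+F,\quad 0\le F<L.$$
Thus $V$ and $U$ are the parts of the interferences above Tx1's power, and $F$ is the part of $s_2$ between the two powers.

A *strategy* of length $N$ is a conference that depends only on $(\mathbf s_1,\mathbf s_2)$, with transcript $M$, together with a shift $\mathbf g=\mathbf g(\mathbf s_1,M)\in\mathbb Z_L^N$. Put
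$$c_t=V_t+U_t,\qquad v_t=(g_t+F_t)\bmod L,$$
$$\Gamma(C_{12},C_{21})=n-\inf\tfrac1N H(\mathbf v|\mathbf c),\qquad \Gamma_0=\Gamma(0,0).$$
The infimum is over all $N$ and all $r$-round strategies within the link capacities. Tx1 need not cancel $F$. It is enough to make the residue $v$ predictable from the coarse level $c$, which the receiver nearly observes.

Every strategy satisfies
$$H(M|\mathbf s_1)\le NC_{21},\qquad H(M|\mathbf s_2)\le NC_{12}.\tag{2}$$
Also, $\mathbf s_1$ and $\mathbf s_2$ are independent given any initial part of $M$, because the inputs that produce it form a product set.

### A. Main Result

**Lemma II.1 (Outer Bound).** $C_\Sigma\le\log\delta+\Gamma+6$.

*Proof:* See Appendix A-1. ∎

**Lemma II.2 (Achievable Rate).** $C_\Sigma\ge\log\delta+\Gamma-6$.

*Proof:* See Section II-B. ∎

**Theorem II.3 (Constant Gap for Unimodal Interference).** Let $R^*=\log\delta+\min\{n,\ n-H(F)+C_{21}\}$. For all distributions, all $C_{12}$ and all $r$,
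$$R^*-6\le C_\Sigma\le R^*+6+I(U;F).$$
If $s_2$ has a unimodal density, then $I(U;F)\le4$.

*Proof:* See Appendix B-1. ∎

### B. Achievability

We combine a scalar modulo-lattice scheme, as in [2]–[4], with the noise-prediction idea of [12]; see [13] for a MAC version of the latter. Fix a strategy and take $R_2=0$.

*Encoding.* If $P_2\ge1$, Tx2 sends $x_2=\delta(LU+F+\frac12)-s_2$. Otherwise it sends $0$. In both cases
$$x_2+s_2=\delta(LU+F+\tfrac12)+\epsilon,\qquad|\epsilon|\le\tfrac12 .$$
Tx1 uses code symbols $u$ that are i.i.d. uniform on $[0,\delta L)$. It sends $\delta g+u-s_1$, reduced modulo $\delta L$ to $[-\delta L/2,\delta L/2)$. Both power constraints hold.

*Decoding.* The receiver forms
$$\bar y=(y-\delta/2)\bmod\delta L=(u+\delta v+z+\epsilon)\bmod\delta L.$$
We have $|\lfloor y/(\delta L)\rfloor-c-\frac12|\le2+|z|$, so (1) gives $H(\mathbf c|\mathbf y)\le3.64N$. Also
$$h(\bar{\mathbf y}|\mathbf u,\mathbf c)\le H(\mathbf v|\mathbf c)+h(\mathbf z+\boldsymbol\epsilon)\le H(\mathbf v|\mathbf c)+2.21N.$$
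Since $\bar{\mathbf y}$ is uniform given $\mathbf c$,
$$I(\mathbf u;\mathbf y)\ge I(\mathbf u;\bar{\mathbf y}|\mathbf c)-H(\mathbf c|\mathbf y)\ge N(\log\delta+n-6)-H(\mathbf v|\mathbf c).$$
Running the strategy on many blocks in parallel creates a memoryless channel from $\mathbf u$ to $\mathbf y$, still with $r$ rounds. Coding over this channel proves Lemma II.2.

**Remark II.4 (One bit can double the pre-log).** Let $L\ge2$ and $s_1\sim\mathcal N(0,\delta^2L^4)$. Let $s_2=\delta(L+B)U$, where $U$ is uniform on $\{0,\dots,L-1\}$ and $B$ is an independent fair bit. This is a PAM signal with a slightly fluctuating gain, and $F=BU$.

With $C_{21}=1$, Tx2 sends $B'=\mathbb I\{F\ne0\}$ and Tx1 takes $g=B'V\bmod L$. Then $v=B'c\bmod L$, so $\Gamma\ge n-1$.

Without cooperation, reveal $\mathbf B$ and pair each of its values with the complementary one. The two resulting vectors $\mathbf v$ together determine $\mathbf U$, so $H(\mathbf v|\mathbf c)\ge\frac N2H(U|c)$. By (1) and $H(V)\ge\frac12\log(2\pi L^2)$, we have $H(U|c)=n+H(V)-H(c)\ge n-2$. Hence $\Gamma_0\le n/2+1$.

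## III. The Largest Gain from Cooperation

From now on $L\ge2$ and $C_{21}<\infty$.

### A. Main Result

**Lemma III.1 (Outer Bound for All Distributions).** For all interference distributions, all $r$ and all $C_{12}\le\infty$,
$$\Gamma(C_{12},C_{21})\le n\,\Psi_{C_{21}}\!\Big(\frac{\Gamma_0+1}{n}\Big)+C_{21}+3+\log(n+C_{21}+3).$$

*Proof:* See Appendix A-2. ∎

To match this bound we use games. A *game* consists of independent finite random variables $A$ and $B$, held by Tx1 and Tx2, and sets $G(a,b)\subseteq[m]$ of correct answers, with $m\ge2$. For each $b$, we require the sets $G(a,b)$ to be all nonempty or all empty.

A *protocol* is a tuple $T=(T_1,\dots,T_r)$ of finite random variables, with speakers ordered as in the conference. Each $T_l$ is drawn given its speaker's input and $T^{l-1}$. The *value* $\sigma(C_{12},C_{21})$ is the supremum of $\Pr\{J\in G(A,B)\}$ over protocols and answers $J=J(A,T)$ with
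$$I(A;T)\le C_{12},\qquad I(B;T)\le C_{21}.$$

**Lemma III.2 (Interferences Realizing a Game).** For every game and every pair of powers, there are finitely supported interference distributions such that, for all $r$ and all finite $C_{12},C_{21}$,
$$n\sigma(C_{12},C_{21})-\log m\ \le\ \Gamma(C_{12},C_{21})\ \le\ n\sigma(C_{12},C_{21})+C_{12}+C_{21}+2 .$$

*Proof:* Section III-B gives the distributions and the lower bound. Appendix A-3 gives the upper bound. ∎

Fix $r$ and the link capacities. Call $(d_0,d)$ *attainable* if, along some sequence of powers and distributions with $n\to\infty$,
$$\frac{C_\Sigma(0,0)-\log\delta}{n}\to d_0,\qquad\frac{C_\Sigma(C_{12},C_{21})-\log\delta}{n}\to d.$$
When $P_2$ stays bounded, these limits are the usual degrees of freedom.

**Theorem III.3 (The Largest Gain).** Fix $r\ge1$, $0\le C_{12}<\infty$ and $0<C_{21}<\infty$.

1. The pair $(d_0,d)$ is attainable if and only if $0\le d_0\le d\le1$ and $D(d\|d_0)\le C_{21}$.
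2. Fix $K\ge3$. As $n\to\infty$, the supremum of $C_\Sigma(C_{12},C_{21})-C_\Sigma(0,0)$ over distributions with $\Gamma_0\le K$ is $(1+o(1))\,C_{21}\,n/\log n$.

*Proof:* See Appendix B-2. ∎

Since $D(1\|\frac12)=1$, the example of Remark II.4 is extremal. The attainable set does not depend on $C_{12}$, but the capacity of a particular channel can depend on it heavily.

**Theorem III.4 (The Strong-to-Weak Link).** For every $\varepsilon>0$ there are finite $C_{12},C_{21}$ and, for each pair of powers, interference distributions such that
$$C_\Sigma(C_{12},C_{21})\ge\log\delta+n-O(1)\quad\text{with two rounds},$$
$$C_\Sigma(0,C_{21})\le\log\delta+\varepsilon n+O(1)\quad\text{with any number of rounds}.$$
The $O(1)$ terms depend only on $\varepsilon$.

*Proof:* See Appendix B-3. ∎

### B. Achievability

*Interferences.* Put $L'=m^2L$. Independently of $(A,B)$ and of each other, draw uniform elements $\xi_1,\dots,\xi_m$ of $\{0,\dots,L-1\}$, and one more uniform element $f_a$ for each value $a$ of $A$.

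Given these variables, draw independent $\eta_{a,j}\in\{0,\dots,L'-1\}$ for all $a$ and $j\in[m]$:

- if $j\in G(a,B)$, then $\eta_{a,j}$ is uniform among the values congruent to $f_a$ modulo $L$;
- otherwise $\eta_{a,j}$ is uniform.

Write integers in a base larger than $2L'$ and larger than the alphabets of $A$ and $B$. Use one digit position for each pair $(a,j)$, one for $A$ and one for $B$.

- The integer $V$ has digit $\xi_j$ at position $(A,j)$ for each $j$, and digit $A$ at the position for $A$.
- The integer $U$ has digit $\eta_{a,j}$ at every position $(a,j)$, and digit $B$ at the position for $B$.

All other digits are zero. Finally, set
$$F=\sum_a f_a\bmod L,\qquad s_1=\delta LV,\qquad s_2=\delta(LU+F).$$
The two interferences are independent, $s_1$ is equivalent to $(A,\xi)$, and $s_2$ determines $B$. No carries occur in $V+U$, so $c$ is equivalent to
$$\big(A,\ B,\ (\eta_{a,j})_{a\ne A,\,j},\ (\eta_{A,j}+\xi_j)_j\big).\tag{3}$$

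*Encoding.* Fix a protocol $T$ and an answer $J$ within the link constraints. We use Kaspi's two-way source coding theorem [17], with a distortion depending on both sources as in [18]. It states that, for $\varepsilon>0$ and large $N$, there is an $r$-round conference on $(\mathbf A,\mathbf B)$, of rates at most $I(A;T|B)+\varepsilon$ and $I(B;T|A)+\varepsilon$, after which Tx1 outputs $\mathbf J$ with
$$\frac1N\sum_t\Pr\{J_t\in G(A_t,B_t)\}\ge\Pr\{J\in G(A,B)\}-\varepsilon.$$
Here $A$ and $B$ are independent, both unconditionally and given $T$. The two informations therefore equal $I(A;T)$ and $I(B;T)$.

If both link capacities are positive, we absorb the excess rate by skipping a small fraction of the symbols. If $C_{12}=0$, then $A$ is independent of $(B,T)$, and an ordinary rate-distortion code from Tx2 suffices. If $C_{21}=0$, then $B$ is independent of $(A,T)$, and no conference is needed.

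Tx1 uses the shift $g_t=\xi_{t,J_t}$.

*Decoding.* Suppose $J\in G(A,B)$. Every $G(a,B)$ is then nonempty, so (3) reveals $f_a$ for all $a\ne A$. Moreover,
$$v\equiv(\eta_{A,J}+\xi_J)+\sum_{a\ne A}f_a\pmod L,$$
which is determined by $(c,J)$. The pair $(c,J)$ also determines whether $J\in G(A,B)$. Hence
$$H(v_t|c_t)\le\log m+n\Pr\{J_t\notin G(A_t,B_t)\}.$$
Summing over $t$ proves the lower bound in Lemma III.2.

The upper bound rests on the following claim, which says that Tx1 gains nothing by combining several answers in one shift.

**Claim III.5.** Let $g,\xi_1,\dots,\xi_m\in\mathbb Z_L$ have any joint distribution. Let $G\subseteq[m]$ be a random set independent of them, and put $p=\max_j\Pr\{j\in G\}$. Then
$$H\big((g-\xi_j)_{j\in G}\,\big|\,G\big)-H(\xi)\ge n\,\mathrm E|G|-np-mn .$$

*Proof:* See Appendix C. ∎

**Remark III.6.** Our results concern the sum capacity, and for general distributions $\Gamma$ remains a multi-letter quantity. The extremal distributions depend on the powers and are much stronger than the transmitted signals. Large gains do require $s_1$ to be spread beyond Tx1's range, since $\Gamma-\Gamma_0\le C_{21}+H(V)$ (Appendix B-1). We do not know whether the logarithmic term in Lemma III.1 is needed.

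## References

[1] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[2] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, 2005.

[3] T. Philosof, R. Zamir, U. Erez, and A. Khisti, "Lattice strategies for the dirty multiple access channel," arXiv:0904.1892.

[4] I-H. Wang, "Distributed interference cancellation in multiple access channel with transmitter cooperation," arXiv:1009.4269.

[5] I-H. Wang, "Distributed interference cancellation in multiple access channels," arXiv:1011.3588.

[6] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inf. Theory*, 1983.

[7] A. Lapidoth and G. Marti, "Encoder-assisted communications over additive noise channels," *IEEE Trans. Inf. Theory*, 2020.

[8] P. Noorzad, M. Effros, M. Langberg, and T. Ho, "On the power of cooperation: Can a little help a lot?," arXiv:1401.6498.

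[9] P. Noorzad, M. Effros, and M. Langberg, "The benefit of encoder cooperation in the presence of state information," arXiv:1707.05869.

[10] H. Permuter, S. Shamai, and A. Somekh-Baruch, "Message and state cooperation in multiple access channels," arXiv:1006.2022.

[11] A. S. Cohen and R. Zamir, "Entropy amplification property and the loss for writing on dirty paper," *IEEE Trans. Inf. Theory*, 2008.

[12] U. Erez and R. Zamir, "Noise prediction for channels with side information at the transmitter," *IEEE Trans. Inf. Theory*, 2000.

[13] Y. Yao and S. A. Jafar, "Unlocking exponential and unbounded robust gains in Shannon capacity of classical multiple access channels with causal CSIT via quantum entanglement assistance," arXiv:2606.05412.

[14] S. I. Gelfand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, 1980.

[15] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

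[16] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[17] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, 1985.

[18] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," arXiv:0908.3512.

## Appendix A. Converse Proofs

### 1. Proof of Lemma II.1

Take any code, let $w=(w_1,w_2)$ be the messages, and set $g=\lfloor(x_1+s_1)/\delta\rfloor\bmod L$. For each fixed $w$ this defines a strategy. Since $\mathbf c$ is independent of $w$,
$$I(w;\mathbf c,\mathbf v)\le Nn-H(\mathbf v|\mathbf c,w)\le N\Gamma .$$
We can write
$$y=\delta\big(L(c+k)+v\big)+\zeta,$$
where $k$ is an integer function of $(x_1,s_1,s_2)$ with $k-x_1/(\delta L)\in(-1,2)$, and $\zeta-x_2-z\in[0,2\delta)$.

Because $\sqrt{P_1}<2\delta L$, the root mean square of $k-\frac12$ over the block is at most $3.5$. By (1) and concavity, $H(\mathbf k)\le3.86N$. The mean square of $\zeta-\delta$ is at most $1+(\sqrt{P_2}+\delta)^2\le5\delta^2$. Therefore
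$$I(w;\mathbf y)\le I(w;\mathbf c,\mathbf v)+H(\mathbf k)+h(\boldsymbol\zeta)-h(\mathbf z)\le N\big(\Gamma+3.86+\log\delta+\tfrac12\log5\big).$$
Fano's inequality completes the proof. ∎

### 2. Proof of Lemma III.1

Write $C=C_{21}$ and $S=(U,F)$. Fix a strategy and define $\gamma\ge0$ by $H(\mathbf v|\mathbf c)=N(n-\gamma)$. The discrete entropies below are finite by (1).

*1) Reduction to one letter.* Let $O_t=(c_t,v_t)$ and $W_t=(O^{t-1},V_{t+1}^N)$. Telescoping the entropies $H(O^t,V_{t+1}^N)$ gives
$$H(\mathbf O)-H(\mathbf V)=\sum_t\big[H(O_t|W_t)-H(V_t|W_t)\big].\tag{4}$$
Let $\tau$ be an independent uniform time index. Put $W=(\tau,W_\tau)$ and $(V,S,g,c,v)=(V_\tau,S_\tau,g_\tau,c_\tau,v_\tau)$, and call their joint law $P$. Since $\mathbf V$ and $\mathbf c$ are each i.i.d., (4) becomes
$$n-\gamma=H(v|c,W)+\Delta,\qquad\Delta:=I(V;W)-I(c;W).\tag{5}$$
In particular $\Delta\le n$.

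The triple $(W_t,V_t,g_t)$ is a function of $(\mathbf V,\mathbf g,S^{t-1})$. By (2),
$$I(S;W,V,g)\le\frac1N\sum_tI(S_t;\mathbf V,\mathbf g,S^{t-1})=\frac1NI(\mathbf S;\mathbf V,\mathbf g)\le\frac1NH(M|\mathbf s_1)\le C.\tag{6}$$

*2) Replacing $W$ by common randomness.* Let $Z=(E_w)$ be independent unit exponential variables, indexed by the countable alphabet of $W$ and independent of $V$. Generate
$$W=\arg\min_w E_w/P(w|V).$$
Then draw $(g,S)$ from $P(g,S|V,W)$ without further use of $Z$. This reproduces the law $P$.

Let $\kappa$ be the rank of $W$ when the values $w$ are sorted by increasing $E_w/P(w|c)$. Almost surely, $(\kappa,c,Z)$ determines $W$. We bound $\kappa$ as in [15].

The minimum $\mu=E_W/P(W|V)$ is a unit exponential independent of $(V,W,c)$. Given $(V,W,c,\mu)$, every other $E_w$ is a unit exponential plus a nonnegative constant. It thus falls below a threshold $\theta$ with probability at most $\theta$. The value $w$ precedes $W$ only if $E_w<\mu\rho P(w|c)$, where $\rho=P(W|V)/P(W|c)$. Summing over $w$ gives
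$$\mathrm E[\kappa\,|\,V,W,c]\le1+\rho.$$
Since $\mathrm E\log\rho=\Delta$, Jensen's inequality yields
$$\mathrm E\log\kappa\le\Delta+\mathrm E\log(1+1/\rho).$$

Let $\Lambda=P(c|V,W)/P(c|V)$. Direct summation gives
$$\mathrm E\frac1\Lambda\le1,\qquad \mathrm E\frac1{\rho\Lambda}\le\sum_{V,c,W}P(V)P(c|V)P(W|c)=1.$$
Also $\mathrm E\log\Lambda=I(c;W|V)\le C$ by (6). Now use
$$1+\frac1\rho\le\Lambda\Big(1+\frac1\Lambda\Big)\Big(1+\frac1{\rho\Lambda}\Big)$$
and Jensen's inequality again to get $\mathrm E\log\kappa\le\Delta+C+2$.

Every positive integer variable satisfies $H(\kappa)\le\mathrm E\log\kappa+\log(1+\mathrm E\log\kappa)+1$ [16]. This follows by comparison with the distribution proportional to $k^{-1-1/\mathrm E\log\kappa}$. Together with (5), it gives
$$H(v|c,Z)\le H(\kappa)+H(v|c,W)\le n-\gamma+\beta,\tag{7}$$
where $\beta=C+3+\log(n+C+3)$.

*3) Removing the cooperation.* Let $q(\cdot|c,Z)$ be a version of the conditional law of $v$ under $P$, taken uniform where undefined. Define the score
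$$\phi=\Big(1+\frac1n\log q(v|c,Z)\Big)^+\in[0,1].$$
It is a function of $(Z,V,g,S)$. By (7),
$$\mathrm E_P\phi\ge(\gamma-\beta)/n.\tag{8}$$

Let $Q$ be the product of the $P$-marginals of $(Z,V,g)$ and of $S$. Under $P$, the variables $Z$ and $S$ are independent given $(W,V,g)$. So by (6) the relative entropy between the two laws of $(Z,V,g,S)$ is
$$I(S;Z,V,g)\le I(S;W,V,g)\le C.$$
Tossing a coin of bias $\phi$ and applying data processing, we obtain
$$D(\mathrm E_P\phi\,\|\,\mathrm E_Q\phi)\le C.\tag{9}$$

Under $Q$, the shift $g$ is a function of $V$, $Z$ and local randomness, and the last two are independent of $(V,S)$. Each of their values gives a strategy of length one with no conference. Hence $H_Q(v|c,Z)\ge n-\Gamma_0$. On the other hand, predicting $v$ by the average of $q$ and the uniform distribution gives
$$H_Q(v|c,Z)\le\mathrm E_Q\Big[-\log\frac{q(v|c,Z)+1/L}{2}\Big]\le1+n(1-\mathrm E_Q\phi).$$
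Thus $\mathrm E_Q\phi\le(\Gamma_0+1)/n$. By (8) and (9),
$$\gamma\le n\Psi_C\big((\Gamma_0+1)/n\big)+\beta .$$
Taking the supremum over strategies proves the lemma. ∎

### 3. Proof of the Upper Bound in Lemma III.2

Fix a strategy for the distributions of Section III-B. Write
$$\Theta=(\mathbf A,\mathbf B),\quad G_t=G(A_t,B_t),\quad f_t=f_{t,A_t},\quad \Omega=n\sum_t\mathrm E|G_t|,$$
and let $Y_t=(g_t-\xi_{t,j})_{j\in G_t}$, computed modulo $L$.

*1) Reduction to $\mathbf Y$.* Suppress the time index, and split each $\eta_{A,j}+\xi_j$ into its residue $\bar c_j$ modulo $L'$ and an overflow bit. An overflow has probability at most $1/m^2$. The $m$ overflow bits therefore have entropy at most $\frac1m\log(em^2)\le2$.

Put
$$c'=(\bar c_j\bmod L)_{j\in G}=(f+\xi_j\bmod L)_{j\in G}.$$
Let $e$ collect the following variables:

- $f_a$ and $\eta_{a,j}$ for $a\ne A$;
- $\bar c_j$ for $j\notin G$;
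- $\lfloor\bar c_j/L\rfloor$ for $j\in G$.

Whatever $\xi$ and $f$ are, the entries of the last two kinds are independent and uniform. Hence $\boldsymbol\xi,\mathbf f,\mathbf e$ are independent given $\Theta$, and the first two are uniform.

By (3), $c$ is a function of $(A,B,c',e)$ and the overflow bits. Given $(A,B,e)$, the residue $v$ is equivalent to $v'=g+f\bmod L$, and $(v',c')$ is equivalent to $(v',Y)$. Since $H(\mathbf c'|\Theta)\le\Omega$,
$$H(\mathbf v|\mathbf c)\ge H(\mathbf v'|\mathbf c',\mathbf e,\Theta,M)-2N\ge H(\mathbf Y,\mathbf v'|\mathbf e,\Theta,M)-\Omega-2N.$$
Both $\mathbf g$ and $\mathbf Y$ are functions of $(\boldsymbol\xi,\Theta,M)$. By the independence just noted,
$$H(\mathbf Y|\mathbf e,\Theta,M)\ge H(\mathbf Y|\Theta,M)-I(\mathbf e;M|\boldsymbol\xi,\Theta),$$
$$H(\mathbf v'|\mathbf Y,\mathbf e,\Theta,M)\ge H(\mathbf f|\boldsymbol\xi,\mathbf e,\Theta,M)=Nn-I(\mathbf f;M|\mathbf e,\boldsymbol\xi,\Theta).$$
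The two mutual informations sum to at most $H(M|\mathbf s_1)\le NC_{21}$. Therefore
$$Nn-H(\mathbf v|\mathbf c)\le\Omega-H(\mathbf Y|\Theta,M)+N(C_{21}+2).\tag{10}$$

*2) The entropy of $\mathbf Y$.* Put
$$\theta_t=(\mathbf A,B^{t-1},M),\qquad W_t=(Y^{t-1},\xi_{t+1}^N),\qquad p_t=\max_j\Pr\{j\in G_t\,|\,\theta_t\}.$$
Telescoping as in (4),
$$H(\mathbf Y|\Theta,M)-H(\boldsymbol\xi|\Theta,M)=\sum_t\big[H(Y_t|W_t,\Theta,M)-H(\xi_t|W_t,\Theta,M)\big].$$
Given $\theta_t$, the triple $(W_t,g_t,\xi_t)$ is a function of $\mathbf s_1$, so it is independent of $B_t^N$. Claim III.5 thus applies for each value of $(\theta_t,W_t)$. It shows that the $t$-th term is at least $n\mathrm E|G_t|-n\mathrm Ep_t-mn$.

Moreover,
$$Nmn-H(\boldsymbol\xi|\Theta,M)\le I(\boldsymbol\xi;M|\mathbf A,\mathbf s_2)\le NC_{12}.$$
Substituting in (10) gives
$$n-\tfrac1NH(\mathbf v|\mathbf c)\le\frac nN\sum_t\mathrm Ep_t+C_{12}+C_{21}+2.\tag{11}$$

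*3) Extracting a protocol.* Let $M_1,\dots,M_r$ be the conference symbols and $\tau$ an independent uniform time index. Put
$$T_1=(\tau,A^{\tau-1},B^{\tau-1},M_1),\qquad T_l=M_l\quad(l\ge2).$$
This is a protocol for the inputs $(A_\tau,B_\tau)$. Indeed, $T_1$ and the first speaker's input are jointly independent of the other input. For $l\ge2$, the sequences $\mathbf s_1$ and $\mathbf s_2$ are independent given $T^{l-1}$.

The protocol meets the link constraints, because
$$I(A_\tau;T)\le\frac1N\sum_tI(A_t;M|A^{t-1},\mathbf s_2)\le\frac1NH(M|\mathbf s_2)\le C_{12},$$
and symmetrically $I(B_\tau;T)\le C_{21}$.

Given $M$, the sequences $\mathbf A$ and $\mathbf B$ are independent. So $\Pr\{j\in G_t|\theta_t\}$ depends only on $(A_t,B^{t-1},M)$, and the maximizing $j$ is a valid answer $J(A_\tau,T)$. Hence $\frac1N\sum_t\mathrm Ep_t\le\sigma(C_{12},C_{21})$, and (11) finishes the proof. ∎

## Appendix B. Gap and Gain Analysis

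### 1. Proof of Theorem II.3

By (2), every strategy satisfies
$$H(\mathbf v|\mathbf c)\ge H(\mathbf F|\mathbf U,\mathbf s_1,M)\ge N\big(H(F|U)-C_{21}\big).$$
Conversely, Tx2 can describe $F_t$ with vanishing block error on any fraction of the symbols below $\min\{1,C_{21}/H(F)\}$. Tx1 subtracts the described values there and uses $g_t=0$ elsewhere. If $H(F)=0$, no description is needed. Thus
$$\min\{n,n-H(F)+C_{21}\}\le\Gamma\le\min\{n,n-H(F|U)+C_{21}\}.\tag{12}$$
Lemmas II.1 and II.2 now give the first assertion.

The choice $g=0$ gives $\Gamma_0\ge n-H(F|c)$. Since $H(F|U)=H(F|U,c)$, (12) also yields the bound in Remark III.6:
$$\Gamma-\Gamma_0\le C_{21}+I(F;U|c)\le C_{21}+H(V).$$

Now let $s_2$ have a unimodal density. Write $\pi_u=\Pr\{U=u\}$, and let $u_0$ be the value of $U$ at a mode. For $u\ge u_0+2$, monotonicity gives $\Pr\{U=u,F=i\}\le\pi_{u-1}/L$ for every $i$. Hence
$$n-H(F|U=u)\le\log(\pi_{u-1}/\pi_u).$$
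Put $\alpha=\Pr\{U\ge u_0+2\}$. The log-sum inequality gives
$$\sum_{u\ge u_0+2}\pi_u\big(n-H(F|U=u)\big)\le\alpha\log\frac1\alpha\le\frac{\log e}{e}.$$
The same bound holds for $u\le u_0-2$. Let $\bar U$ be $U$ clipped to $[u_0-2,u_0+2]$. Then
$$I(U;F)\le H(\bar U)+H(F|\bar U)-H(F|U)\le\log5+\frac{2\log e}{e}<4.\qquad∎$$

### 2. Proof of Theorem III.3

Write $C=C_{21}$. By Lemmas II.1 and II.2, we may replace $C_\Sigma-\log\delta$ by $\Gamma$ throughout.

*Part 1, necessity.* Clearly $0\le d_0\le d\le1$, and the case $d_0=1$ is trivial. Otherwise let $d'$ be a limit point of $\Psi_C((\Gamma_0+1)/n)$. Lemma III.1 gives $d\le d'$. Lower semicontinuity gives $D(d'\|d_0)\le C$. Since $d_0\le d\le d'$, we conclude that $D(d\|d_0)\le C$.

*Part 1, sufficiency.* Let $p=k/m$ with $0<k<m$, and let $0<\lambda\le1$. Take $A$ constant and $G(A,B)=B$, where the random set $B$ is

- a uniform $k$-subset of $[m]$, with probability $\lambda$;
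- the whole set $[m]$, with probability $(1-\lambda)p$;
- empty otherwise.

Every fixed answer is correct with probability $p$, so $\sigma(0,0)=p$. We claim that
$$\sigma(C_{12},C)=(1-\lambda)p+\lambda\Psi_{C/\lambda}(p).\tag{13}$$

Let $\mathcal E$ be the event $|B|=k$. Off $\mathcal E$, any answer succeeds with conditional probability $p$. On $\mathcal E$, an answer independent of $B$ would succeed with probability $p$. Data processing therefore gives
$$C\ge I(B;J)\ge\lambda I(B;J|\mathcal E)\ge\lambda D\big(\Pr\{J\in B|\mathcal E\}\,\|\,p\big).$$
This proves "$\le$" in (13).

For equality, let $\psi=\Psi_{C/\lambda}(p)$. On $\mathcal E$, Tx2 draws $J$ uniformly from $B$ with probability $\psi$, and uniformly from its complement otherwise. Off $\mathcal E$, it draws $J$ uniformly from $[m]$. It announces $J$ in the last round. Then $J$ is uniform and $I(B;J)=\lambda D(\psi\|p)\le C$.

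The right side of (13) is continuous in $\lambda$. It tends to $p$ as $\lambda\to0$ and equals $\Psi_C(p)$ at $\lambda=1$. By Lemma III.2, every pair $(p,d)$ with rational $p\in(0,1)$ and $p<d\le\Psi_C(p)$ is attainable. These pairs are dense in the stated region, and the attainable set is closed by a diagonal argument.

*Part 2.* Let $p=(K+1)/n$ and $d=\Psi_C(p)$. For large $n$,
$$C\ge D(d\|p)\ge d\log\frac{d}{ep}.$$
So either $d\le1/\log^2n$, or $d\le C/(\log n-O(\log\log n))$. Lemma III.1 gives the upper bound.

For the lower bound, use the game above with $\lambda=1$, $k=1$ and $m=\lceil n\rceil$. Lemma III.2 gives $\Gamma_0\le n/m+2\le3$. Once $\log m\ge C$, convexity of $D(\cdot\|1/m)$ gives $\Psi_C(1/m)\ge C/\log m$. Hence
$$\Gamma\ge Cn/\log m-\log m=(1+o(1))\,Cn/\log n.\qquad∎$$

### 3. Proof of Theorem III.4

We use the index problem of communication complexity. Let $A$ be uniform on $[k]$, let $B=(B_1,\dots,B_k)$ be uniform on $[m]^k$, and let $G(A,B)=\{B_A\}$. Take $C_{12}=\log k$ and $C_{21}=\log m$. In two rounds Tx1 announces $A$ and Tx2 returns $B_A$, so $\sigma(C_{12},C_{21})=1$.

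Now remove the link from Tx1. In any admissible protocol, $A$ is then independent of $(B,T)$. For each $a$, data processing gives
$$D\big(\Pr\{J(a,T)=B_a\}\,\|\,1/m\big)\le I(B_a;T).$$
The $B_a$ are independent, so the right sides sum to at most $I(B;T)\le\log m$. By convexity,
$$\sigma(0,C_{21})\le\Psi_{(\log m)/k}(1/m).$$
This bound tends to $1/m$ as $k\to\infty$. Choose $m\ge2$ with $m>1/\varepsilon$, then choose $k$ large enough that the bound is at most $\varepsilon$. Lemmas III.2, II.1 and II.2 complete the proof. ∎

## Appendix C. Proof of Claim III.5

Let $X_j=g-\xi_j\bmod L$ and $\lambda_j=n-H(X_j|X^{j-1})\ge0$. Put $\Delta=mn-H(\xi)\ge0$. The pair $(X^m,g)$ determines $\xi$, so
$$\sum_j\lambda_j=mn-H(X^m)\le n+\Delta.$$
For each fixed set $G$, the chain rule gives
$$H\big((X_j)_{j\in G}\big)\ge\sum_{j\in G}H(X_j|X^{j-1})=n|G|-\sum_{j\in G}\lambda_j.$$
Averaging over $G$,
$$H\big((X_j)_{j\in G}\,\big|\,G\big)\ge n\,\mathrm E|G|-p(n+\Delta)\ge n\,\mathrm E|G|-np-\Delta,$$
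which is the claim. ∎
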